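# Privacy Amplification by Shuffling for All but a Few Elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** At low noise, differentially private stochastic gradient descent (DP-SGD) is much less private with shuffled batches than with random allocation. The lower bounds behind this gap point the gradients of all other elements against that of a single victim. We ask how many elements of one dataset can be victims at the same time.

We show that few can. For every adaptive Gaussian mechanism with noise scale $\sigma$ and every dataset, the optimal membership advantage after a shuffled pass of $n$ steps, averaged over the elements, is $O\big(\sqrt{(e^{1/\sigma^2}-1)/n}\big)$. This is the bound for random allocation, and it holds with no condition on $\sigma$, $n$ or the dimension. For the worst element, $e^{1/\sigma^2}$ can become $e^{4/\sigma^2}$. We extend the comparison to any number of passes, in squared Hellinger distance and up to a factor $e^{o(1/\sigma^2)}$. Finally, we determine the exact exponent of the average privacy profile in the range of noise where one victim can be exposed completely. It agrees with that of random allocation down to $\delta=n^{-1/3}$ and departs from it there.

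## 1 Introduction

The privacy of DP-SGD depends on how its batches are formed. In *random allocation*, each element independently picks one of the $n$ steps of an epoch [CGH+25, FS25]. In *shuffling*, which is the common choice in practice, a random permutation of the data is cut into batches. Feldman and Shenfeld [FS26] recently reduced shuffling to random allocation. They showed that the two schemes have the same asymptotic privacy when $\sigma=\Omega(\sqrt{\ln(n/\delta)})$.

At lower noise the schemes differ. The evidence is the *adversarial instance* of Chua et al. [CGK+24], in which one element has gradient $1$ and all others have gradient $-1$. Using this instance, [FS26] show that shuffling needs about 1.5 to 2 times the noise of Poisson subsampling in 18 of 20 published training runs.

The adversarial instance, however, spends $n-1$ elements to expose one. A high-dimensional algorithm has many directions available, and an adaptive one can change its target as it learns about the permutation. It is therefore conceivable that one training run imposes the same penalty on everyone. This leads to our question: *how many elements of a single dataset can pay the price of shuffling?*

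### 1.1 Our contributions

Fix a dataset and an algorithm. Let $\delta_i(\varepsilon)$ be the privacy profile of element $i$, which compares the actual run with the run in which $i$ is zeroed out. In particular, $\delta_i(0)$ is the advantage of the best membership test for $i$. The test knows all the data and sees every noisy gradient.

**The average element has the privacy of random allocation.** Our main result (Theorem 3.1) is that, for a universal constant $C$,

$$\frac1n\sum_{i=1}^n\delta_i(0)\le C\sqrt{\frac{e^{1/\sigma^2}-1}{n}}.\tag{1}$$

Moreover, the $k$-th most exposed element satisfies the same bound with $k$ in place of $n$.

For comparison, fix $\sigma$ and let $n\to\infty$. The advantage under random allocation is asymptotic to $\sqrt{(e^{1/\sigma^2}-1)/(2\pi n)}$ [ED26b]. A dataset of identical elements attains this value, so (1) is tight up to the constant. On the adversarial instance, [FS26, Lemma 5.1] and the central limit theorem give the same expression with $e^{4/\sigma^2}-2e^{2/\sigma^2}+e^{1/\sigma^2}$ in the numerator. Hence no worst-case analysis of shuffling can imply (1).

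**Multiple passes.** For every $\gamma>0$ and any number of independently shuffled passes, the average squared Hellinger distance is at most $C_\gamma e^{\gamma/\sigma^2}$ times that of random allocation with the same noise (Theorem 4.1).

**Exact exponents at low noise.** Let $1/\sigma^2=\theta\ln n$. For $\theta>1/2$, the victim of the adversarial instance has advantage tending to $1$. For $\theta>2$, the same is true under random allocation. Between these thresholds we show that, for every fixed $\varepsilon>0$, the largest possible average of $\delta_i(\varepsilon)$ is $n^{-r(\theta)+o(1)}$ (Theorem 5.1), where

$$r(\theta)=\begin{cases}1-\theta,&1/2\le\theta\le2/3,\\[2pt] \dfrac{(2-\theta)^2}{8\theta},&2/3\le\theta\le2.\end{cases}\tag{2}$$

Thus $\sigma\approx1/\sqrt{2\ln n}$ protects all but a vanishing fraction of the elements, although protecting every element requires at least twice that noise. Random allocation follows the second branch of (2) throughout. A polynomial gap in the average profile therefore opens exactly when $\delta$ drops below $n^{-1/3}$.

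**Techniques.** The reduction of [FS26] hides an element among clones of the null response, and clones are rare at low noise. We instead hide the element used at step $t$ in the *posterior mixture* of the elements that could have been used there. Averaging over victims gives each victim exactly its weight in this mixture.

This reduces each step to an inequality for Gaussian mixtures, which we prove for arbitrary weights. The same inequality shows that the $\chi^2$ capacity of the Gaussian channel with inputs of norm at most $1/\sigma$ is exactly $e^{1/\sigma^2}-1$ in unbounded dimension. It remains to show that an adaptive algorithm cannot make the posterior concentrate. We do so by applying the same argument recursively to the problem of guessing the last element of a pass.

**Limitations.** Our bounds complement a worst-case DP guarantee and do not replace it. The constants are large, so they do not give a numerical accountant. We leave open the exact exponent for $\theta<1/2$, and whether the factor $e^{\gamma/\sigma^2}$ for multiple passes can be removed.

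### 1.2 Related work

**Shuffling.** The blanket and clone analyses [BBGN19, FMT21, TL26, FS26] bound the worst element. For $\theta>1/2$, every such bound has $\delta\to1$. The gap between shuffling and Poisson subsampling was established in [CGK+24] and observed by auditing in [ABHD26]. Ertan and van Dijk [ED26a] show that a small advantage requires $\sigma\ge1/\sqrt{2\ln n}$. Our results show that their threshold is asymptotically the right one for the average element.

**Average notions of privacy.** The profile $\delta_i$ is the per-instance privacy of Wang [Wan19]. Averaging a divergence over the removed element follows the leave-one-out stability of Feldman and Steinke [FSt18].

**Permutation mixtures.** For a fixed non-adaptive channel, Han and Niles-Weed [HN24] bound the advantage by $O(n^{-1/2})$, with a constant exponential in the $\chi^2$ capacity of the channel. Liang and Han [LH25] use the bound $O(\sigma^{-d})$ on this capacity for the Gaussian channel in fixed dimension $d$ and $\sigma\le1$.

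## 2 Preliminaries

We write $[z]_+=\max\{z,0\}$ and $\overline\Phi=1-\Phi$ for the standard normal tail. The letters $c,C$ denote positive constants that depend only on their subscripts and may change from line to line.

### 2.1 The shuffled Gaussian mechanism

We rescale to unit noise and put $\mu=1/\sigma$ and $a=\mu^2$. Let $G_x$ be the density of $\mathcal N(x,I_d)$, let $Q=G_0$, and let $L_x=G_x/Q$. For $z\sim Q$ and $q\in\mathbb R$,

$$\mathbb E[L_x(z)f(z)]=\mathbb E f(z+x),\qquad L_x^q=e^{q(q-1)\|x\|^2/2}L_{qx}.\tag{3}$$

An *instance* of size $n$ assigns to each element $j\in[n]$ a measurable map $v\mapsto x_j(v)\in\mathbb R^d$ with $\|x_j(v)\|\le\mu$. Here the *view* $v$ is the sequence of previous responses. An instance thus describes both the dataset and the adaptive algorithm.

A *pass* draws a uniform permutation $\pi$. For $t=1,\dots,n$ it releases $Y_t\sim G_{t,\pi_t}$, where $G_{t,j}:=G_{x_j(Y_{<t})}$. Let $U$ be the law of $Y$, and let $U_{-i}$ be its law when $x_i$ is replaced by $0$. Unless stated otherwise, expectations refer to the run that defines $U$. Multiple passes use independent permutations, and the view includes the earlier passes.

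The *allocation pair* is $\bar P_n=\frac1n\sum_t\mathcal N(\mu e_t,I_n)$ and $Q^n=\mathcal N(0,I_n)$. If $d=1$ and all $x_j\equiv\mu$, then reflecting each response by $y\mapsto\mu-y$ takes $(U_{-i},U)$ to $(\bar P_n,Q^n)$ for every $i$. We call this the *identical instance*.

### 2.2 Privacy notions

Let $H_\kappa(P\|P')=\int[P-\kappa P']_+$ and $h^2(P,P')=\frac12\int(\sqrt P-\sqrt{P'})^2$. Define

$$\delta_i(\varepsilon)=\max\{H_{e^\varepsilon}(U\|U_{-i}),\,H_{e^\varepsilon}(U_{-i}\|U)\},\qquad h_i^2=h^2(U,U_{-i}).$$

We use the standard bounds

$$\delta_i(0)^2\le2h_i^2,\qquad \delta_i(\varepsilon)\le2(1-e^{-\varepsilon/2})^{-2}h_i^2\quad(\varepsilon>0).\tag{4}$$

The second holds because $\sqrt P-\sqrt{P'}\ge(1-\kappa^{-1/2})\sqrt P$ wherever $P>\kappa P'$.

**Lemma 2.1 (Normalization, subsets and batches).** Given an upper bound on the average of $\delta_i(\varepsilon)$, or of $h_i^2$, that holds for one pass of every instance of size $k$ with all $\|x_j(v)\|=\mu$, the same bound holds for

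1. every instance of size $k$;
2. the average over any $k$ elements of a larger instance;
3. the average over all $kB$ elements in a pass with $k$ batches of size $B$, where each response is a noisy batch sum.

*Proof.* Both divergences are jointly convex and cannot increase under post-processing. For the first claim, append to $x_j(v)$ the coordinate $\sqrt{a-\|x_j(v)\|^2}$, and let the algorithm ignore this coordinate of the responses.

For the second, condition on the positions and noise vectors of the other elements. Their responses become known functions of the view, which leaves an instance of size $k$.

For the third, arrange the permutation in $k$ rows and $B$ columns, and condition on the set of elements in each column. To bound the average over one column, also condition on the order of the other columns and subtract their known contributions. ∎

In upper bounds we may therefore assume $\|x_j(v)\|=\mu$.

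We also use two inequalities for martingale differences $\xi_t$:

$$\mathbb E\Big|\sum_t\xi_t\Big|^p\le2\sum_t\mathbb E|\xi_t|^p\quad(1\le p\le2),\qquad \Big\|\sum_t\xi_t\Big\|_4^2\le C\sum_t\|\xi_t\|_4^2.\tag{5}$$

The first is due to von Bahr and Esseen [vBE65]. The second follows from the inequalities of Burkholder [Bur73] and Minkowski.

## 3 From shuffling to a posterior mixture

In this section we prove the main bound. We analyze one step (Section 3.1), assemble the steps into a pass (Section 3.2), and then control the posterior weights (Section 3.3).

**Theorem 3.1 (Average advantage).** There is a universal constant $C$ such that, given $n\in\mathbb N$, $\sigma>0$, an instance of size $n$ and a nonempty set $I\subseteq[n]$, one pass satisfies

$$\frac1{|I|}\sum_{i\in I}\delta_i(0)\le C\sqrt{\frac{e^{1/\sigma^2}-1}{|I|}}.$$

Throughout the section, $\lambda\in(0,1]$ and $p=1+\lambda$.

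### 3.1 One step

Fix vectors $x_1,\dots,x_k$ of norm $\mu$ and positive probability weights $\nu_j$, and let $\bar G=\sum_j\nu_jG_{x_j}$. One component can be at distance $2\mu$ from all the others. The next lemma shows that, on average, the components behave as if they were at distance at most $\mu$ from the mixture.

**Lemma 3.2 (Gaussian mixture inequality).** For every $s\in[0,1]$,

$$J(s):=\sum_i\nu_i\int G_{sx_i}^{\,p}\,\bar G^{-\lambda}\le e^{\lambda pa/2}.$$

If $\lambda=1$, then $J(s)\le e^{\max\{s,1-s\}^2a}$.

The proof exploits the scarcity of negative inner products, in the spirit of Talagrand's positivity principle [Tal11]. It combines the Caro–Wei argument [Car79, Wei81] with the tensor power trick.

*Proof.* Let $\tau=ps\in[0,2]$, $\bar L_\tau=\sum_i\nu_iL_{\tau x_i}$ and $\bar L=\bar L_1$. Expectations in this proof are over $z\sim Q$. By (3),

$$J(s)=e^{\lambda ps^2a/2}\phi,\qquad \phi:=\mathbb E[\bar L_\tau\bar L^{-\lambda}]=\sum_i\nu_i\,\mathbb E\,\bar L(z+\tau x_i)^{-\lambda}.$$

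*Case $\tau\ge1$.* We show that $\phi\le1$. Write $i\sim j$ if $\langle x_i,x_j\rangle\ge-1$, which includes $i=j$. Let $Z_i=\sum_{j\sim i}\nu_jL_{x_j}\le\bar L$. Since $0\le\tau-1\le1$, we have $\bar L(z+\tau x_i)\ge e^{-1}Z_i(z+x_i)$. Applying (3) again,

$$\phi\le e\,\mathbb E\sum_i\nu_iL_{x_i}Z_i^{-\lambda}\le e\,\mathbb E\Big[\bar L^{1-\lambda}\sum_i\frac{\nu_iL_{x_i}}{Z_i}\Big].\tag{6}$$

Fix $z$ and give each $i$ an independent exponential clock of rate $\nu_iL_{x_i}(z)$. The last sum in (6) is the expected number of indices whose clock rings first in their neighborhood.

Any two such indices have inner product below $-1$. If there are $m$ of them, the squared norm of the sum of their vectors is at most $ma-m(m-1)$, so $m\le1+a$. Since $\mathbb E\bar L^{1-\lambda}\le1$, we obtain $\phi\le e(1+a)$.

Now apply this bound to the vectors $(x_{i_1},\dots,x_{i_r})\in\mathbb R^{dr}$ with product weights. This replaces $a$ by $ra$ and $\phi$ by $\phi^r$. Hence $\phi^r\le e(1+ra)$ for every $r$, and so $\phi\le1$.

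*Case $\tau\le\lambda$.* For every $\tau\le1$, (3) and concavity give

$$\bar L_\tau\le e^{\tau(1-\tau)a/2}\bar L^\tau.\tag{7}$$

By convexity, $\mathbb E\bar L^{\tau-\lambda}\le e^{(\lambda-\tau)(\lambda-\tau+1)a/2}$. Adding the three exponents yields $J(s)\le e^{\lambda p(1-s)^2a/2}$. The first two cases prove the claim for $\lambda=1$.

*Case $\lambda<\tau<1$.* By (7), $\bar L^{-\lambda}\le e^{\lambda(1-\tau)a/2}\bar L_\tau^{-\lambda/\tau}$. Also $\mathbb E\bar L_\tau^{1-\lambda/\tau}\le1$. Therefore $J(s)\le e^{\lambda(ps^2+1-ps)a/2}\le e^{\lambda a/2}$. ∎

For $\lambda=1$, the quantity $J(1)-1$ is the $\chi^2$ information between the input and the output of the Gaussian channel. The bound $e^a-1$ extends to inputs in the ball by appending a coordinate, and to all priors by lower semicontinuity. Uniform weights on $k$ orthogonal vectors approach it as $k\to\infty$, by the law of large numbers and Fatou's lemma. This gives the capacity stated in the introduction.

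Next we write the effect of zeroing out one component as a perturbation of all components that preserves the mass of each. Mass must be preserved because a pass uses every element exactly once. Define

$$V_\lambda=(2+2a)^2e^{\lambda pa/2}\quad(\lambda<1),\qquad V_1=18(e^a-1).$$

**Lemma 3.3 (Mass-preserving perturbation).** There are functions $\psi_{ij}$, depending measurably on the weights and vectors, such that for every $\lambda\in(0,1]$,

$$\int\psi_{ij}G_{x_j}=0,\qquad\sum_j\nu_j\psi_{ij}G_{x_j}=G_{x_i}-Q,\qquad\sum_{i,j}\nu_i\nu_j\int|\psi_{ij}|^pG_{x_j}\le V_\lambda.$$

*Proof.* Let $\partial_i$ be the derivative along the vector $x_i$, and let $u_i=\int_0^1G_{sx_i}\,ds$. Then $\partial_iu_i=Q-G_{x_i}$. With the posterior mean $\bar x(y)=\sum_j\nu_jG_{x_j}(y)x_j/\bar G(y)$, set

$$\psi_{ij}:=-\frac1{G_{x_j}}\,\partial_i\Big(\frac{u_iG_{x_j}}{\bar G}\Big)=\frac{G_{x_i}-Q}{\bar G}+\frac{u_i}{\bar G}\langle x_i,\bar x-x_j\rangle.\tag{8}$$

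The first identity holds because $u_iG_{x_j}/\bar G$ and its derivative are integrable. The second follows by summing the first expression in (8).

Take norms with respect to the probability measure $\nu_i\nu_jG_{x_j}(y)\,dy$ on triples $(i,j,y)$. By Lemma 3.2, $\|G_{sx_i}/\bar G\|_p=J(s)^{1/p}\le e^{\lambda a/2}$. The inner product in (8) is at most $2a$ in absolute value. Minkowski's inequality gives $\|\psi\|_p\le(2+2a)e^{\lambda a/2}$, which settles $\lambda<1$.

Let $\lambda=1$. Given $(i,y)$, the inner product has mean zero and variance at most $a^2$. The two terms in (8) are therefore orthogonal. The first has squared norm $J(1)-2+J(0)\le2(e^a-1)$. The second has norm at most

$$a\int_0^1e^{\max\{s,1-s\}^2a/2}\,ds\le2a\int_0^1e^{sa/2}\,ds=4(e^{a/2}-1).$$

Finally, $(e^{a/2}-1)^2\le e^a-1$. ∎

### 3.2 One pass

The following quantity measures how well the last element of a pass can be guessed before it responds:

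$$\Psi_n(K):=\sup\ \mathbb E\sum_i\Big[\mathbb P(\pi_n=i\mid Y_{<n})-\frac Kn\Big]_+ .$$

The supremum is over instances of size $n$. Note that $\Psi_n(K)=0$ for $K\ge n$.

Let $S_{t,i}(A)$ be the probability of $\{Y\in A,\ \pi_t=i\}$ in the actual run, minus its probability when $i$ is zeroed out. Then $U-U_{-i}=\sum_tS_{t,i}$.

**Lemma 3.4 (Martingale decomposition).** We can write $dS_{t,i}/dU=\mathbb E[\xi_{t,i}\mid Y]+\rho_{t,i}$ with the following properties. For each $i$, the $\xi_{t,i}$ are martingale differences for the filtration generated by $(\pi,Y_{\le t})$. We have $\xi_{t,i}=0$ unless $i\in\{\pi_1,\dots,\pi_t\}$. Moreover,

$$\sum_i\mathbb E|\xi_{t,i}|^p\le(2/t)^\lambda V_\lambda,\qquad\sum_i\mathbb E|\rho_{t,i}|\le2\min\{1,\mu\}\,\Psi_t(2).$$

*Proof.* We condition on the past responses and the future order, $\mathcal G=(Y_{<t},\pi_{>t})$. Let $\nu_j=\mathbb P(\pi_t=j\mid\mathcal G)$.

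For a bounded function $F$, let $g(y)$ be the expectation of $F(Y)$ when the run continues from the view $(Y_{<t},y)$ in the order $\pi_{>t}$. The function $g$ is determined by $\mathcal G$ and does not depend on $\pi_t$. On the event $\pi_t=i$, zeroing out $i$ changes only the distribution used at step $t$. Hence

$$\int F\,dS_{t,i}=\mathbb E\Big[\nu_i\int(G_{t,i}-Q)\,g\Big].\tag{9}$$

Apply Lemma 3.3 to the support of $\nu$ and the vectors $x_j(Y_{<t})$. Put $c_i=\min\{\nu_i,2/t\}$ and $\xi_{t,i}=c_i\psi_{i,\pi_t}(Y_t)$, interpreted as $0$ if $\nu_i=0$. The first identity of that lemma makes $\xi_{t,i}$ a martingale difference.

Given $\mathcal G$, the pair $(\pi_t,Y_t)$ has density $\nu_jG_{t,j}(y)$. The second identity therefore gives

$$\mathbb E\Big[c_i\int(G_{t,i}-Q)\,g\Big]=\mathbb E[\xi_{t,i}F(Y)].$$

The moment bound follows from $c_i^p\le(2/t)^\lambda\nu_i$.

For $|F|\le1$, the rest of (9) is at most $2\min\{1,\mu\}\,\mathbb E[\nu_i-2/t]_+$ in absolute value. Given $\pi_{>t}$, the first $t$ steps form a pass of an instance of size $t$. Thus $\mathbb E\sum_i[\nu_i-2/t]_+\le\Psi_t(2)$. ∎

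### 3.3 Guessing the last element

**Lemma 3.5 (The posterior stays spread out).** Given $\lambda\in(0,1)$ and an integer $\ell\ge2$, for every $n$,

$$\Psi_n(2)\le C_{\lambda,\ell}\,V_\lambda\,n^{-\lambda(1-1/\ell)}.$$

*Proof.* We first show that for all $K\ge2$ and $R\ge1$,

$$\Psi_n(K)\le\frac1n\sum_{t<n}\Big(\Psi_t(KR)+16V_\lambda(R/t)^\lambda\Big).\tag{10}$$

Let $W$ be the law of $Y_{<n}$, and let $W_i$ be its law given $\pi_n=i$. By Bayes' rule, the expectation defining $\Psi_n(K)$ equals $\frac1n\sum_iH_K(W_i\|W)$.

Exchanging $i$ with the last element turns a uniform permutation into a uniform permutation ending in $i$. For an event $A$, this gives

$$W(A)-W_i(A)=\sum_{t<n}\mathbb E\Big[\mathbf 1\{\pi_t=i\}\int(G_{t,i}-G_{t,\pi_n})\,g_t\Big].\tag{11}$$

Here $g_t(y)\in[0,1]$ is the probability of $A$ when the run continues from $(Y_{<t},y)$. The function $g_t$ is determined by $\mathcal G'=(Y_{<t},\pi_{t+1},\dots,\pi_{n-1})$.

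Given $\mathcal G'$, the elements $\pi_t$ and $\pi_n$ are exchangeable, so they have a common marginal $\nu$. Write their joint law as $\nu_i\,\omega(k\mid i)$. With $\psi$ from Lemma 3.3 for these weights, define

$$c_i=\min\{\nu_i,KR/t\},\qquad\zeta_{t,i}=c_i\sum_k\omega(k\mid i)\,(\psi_{i,\pi_t}-\psi_{k,\pi_t})(Y_t).$$

As in Lemma 3.4, the $\zeta_{t,i}$ are martingale differences. The $t$-th term of (11) differs from $\mathbb E[\zeta_{t,i}\mathbf 1_A]$ by at most $b_{t,i}:=\mathbb E[\nu_i-KR/t]_+$.

Since both marginals equal $\nu$, Jensen's inequality gives

$$\sum_i\mathbb E|\zeta_{t,i}|^p\le2^p(KR/t)^\lambda V_\lambda.$$

Also, $\nu_i$ is a conditional expectation of $\mathbb P(\pi_t=i\mid Y_{<t},\pi_{>t})$. By convexity, $\sum_ib_{t,i}\le\Psi_t(KR)$.

Let $M_i=\sum_t\zeta_{t,i}$, which does not depend on $A$. Then

$$W_i(A)-KW(A)\le\mathbb E\big[|M_i|-(K-1)\big]_++\sum_tb_{t,i}\le\Big(\frac2K\Big)^\lambda\mathbb E|M_i|^p+\sum_tb_{t,i}.$$

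Taking the supremum over $A$, averaging over $i$ and applying (5) proves (10).

Now fix $N$ and set $R=N^{1/\ell}$. We claim that for $j=0,\dots,\ell$ and all $n\le N$,

$$\Psi_n(2R^{\ell-j})\le B_jV_\lambda(R/n)^\lambda,\qquad\text{where }B_0=0,\quad B_{j+1}=\frac{B_j+16}{1-\lambda}.$$

For $j=0$ the left side vanishes. The induction step follows from (10) and $\frac1n\sum_{t\le n}t^{-\lambda}\le n^{-\lambda}/(1-\lambda)$. Taking $j=\ell$ and $n=N$ finishes the proof. ∎

**Proof of Theorem 3.1.** By Lemma 2.1 we may take $I=[n]$. Lemma 3.4 gives

$$2\delta_i(0)\le\mathbb E\Big|\sum_t\xi_{t,i}\Big|+\sum_t\mathbb E|\rho_{t,i}|.$$

For $k\ge0$, let $M_{k,i}$ be the sum of $\xi_{t,i}$ over $2^{-k-1}n<t\le2^{-k}n$. It vanishes unless $i$ is in the first $2^{-k}n$ positions, an event of probability at most $2^{-k}$. The sum of $1/t$ over this block is at most $1$. By Cauchy–Schwarz and the orthogonality of martingale differences,

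$$\frac1n\sum_i\mathbb E|M_{k,i}|\le\Big(\frac{2^{-k}}n\sum_i\mathbb EM_{k,i}^2\Big)^{1/2}\le2^{-k/2}\sqrt{\frac{2V_1}n}.$$

The sum over $k$ is at most $C\sqrt{(e^a-1)/n}$.

For the remainder, use Lemma 3.5 with $\lambda=3/5$ and $\ell=6$. It gives $\Psi_t(2)\le C(1+a)^2e^{12a/25}t^{-1/2}$. Since $12/25<1/2$,

$$\frac1n\sum_{i,t}\mathbb E|\rho_{t,i}|\le C\min\{1,\mu\}\frac{e^{a/2}}{\sqrt n}\le C\sqrt{\frac{e^a-1}n}.\qquad∎$$

## 4 Multiple passes

Total variation composes poorly, so for multiple passes we use the Hellinger distance. The proofs of the three lemmas in this section appear in Appendix A.

**Theorem 4.1 (Comparison with random allocation).** Given $\gamma>0$, there is $C_\gamma$ such that for all $n,E\in\mathbb N$ and $\sigma>0$, running $E$ passes of any instance of size $n$ gives

$$\frac1n\sum_ih_i^2\le C_\gamma\,e^{\gamma/\sigma^2}\,h^2\big(\bar P_n^{\,E},Q^{nE}\big).$$

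On the identical instance the left side equals $h^2(\bar P_n^E,Q^{nE})$. The theorem therefore determines the largest possible average up to the factor $C_\gamma e^{\gamma/\sigma^2}$, uniformly in $n$ and $E$.

We begin with one pass. Let $f=1-dU_{-i}/dU$, so that $h_i^2\le\frac12\mathbb E\min\{|f|,f^2\}$. Consequently, if $f=f_1+f_2+f_3$, then

$$h_i^2\le5\sum_{k=1}^3\mathbb E\min\{|f_k|,f_k^2\}.\tag{12}$$

We have $\min\{|z|,z^2\}\le|z|^p$ for $1\le p\le2$. Lemmas 3.4 and 3.5 and (5) therefore give, for $\lambda\in(0,1)$ and $\ell\ge2$,

$$\frac1n\sum_ih_i^2\le C_{\lambda,\ell}(1+a)^2\,e^{\lambda(1+\lambda)a/2}\,n^{-\lambda(1-1/\ell)}.\tag{13}$$

The loss in the power of $n$ matters only when $n$ is much larger than $e^a$. The next lemma removes it in that range.

**Lemma 4.2 (Long passes).** If $n\ge e^{60a}$, then one pass satisfies $\frac1n\sum_ih_i^2\le C(1+a)(e^a-1)/n$.

We compare both schemes with

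$$\Gamma:=\min_{0\le\lambda\le1}n^{-\lambda}e^{\lambda(1+\lambda)a/2}.$$

The minimizer $\lambda_*$ is $\ln(n)/a-1/2$, clipped to $[0,1]$. Thus $\Gamma=e^{-\lambda_*^2a/2}$ if $n\le e^{3a/2}$, and $\Gamma=e^a/n$ otherwise.

**Lemma 4.3 (Random allocation).** $h^2(\bar P_n,Q^n)\ge c\min\{1,a\}\,\Gamma/(1+a)$.

**Lemma 4.4 (Composition).** If $\frac1n\sum_ih_i^2\le\eta$ for one pass of every instance of size $n$, then $\frac1n\sum_ih_i^2\le10E\eta$ for $E$ passes.

Lemma 4.4 follows from the known chain rule for Hellinger distance [Jay09, FHQR24], and we include a proof for completeness. The proof applies equally to passes with batches.

**Proof of Theorem 4.1.** We claim that one pass satisfies

$$\frac1n\sum_ih_i^2\le C_\gamma\,e^{\gamma a/2}\min\{1,a\}\,\Gamma.\tag{14}$$

If $n\ge e^{60a}$, this follows from Lemma 4.2. If $n<e^{60a}$ and $a\le1$, then $\Gamma\ge e^{-60}$, and revealing the permutation gives $h_i^2\le a/8$.

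Otherwise $n<e^{60a}$ and $a>1$. Choose $\lambda\in\{1/\ell,\dots,1-1/\ell\}$ within $1/\ell$ of $\lambda_*$. The logarithm of the expression defining $\Gamma$ is $60a$-Lipschitz in $\lambda$, and $n^{\lambda/\ell}\le e^{60a/\ell}$. The right side of (13) is therefore at most $C_\ell(1+a)^2e^{120a/\ell}\Gamma$. Taking $\ell>240/\gamma$ proves (14).

Let $b=h^2(\bar P_n,Q^n)$. By (14) and Lemmas 4.3 and 4.4, the average after $E$ passes is at most $C_\gamma e^{\gamma a}\min\{1,Eb\}$. Finally,

$$h^2(\bar P_n^E,Q^{nE})=1-(1-b)^E\ge\tfrac12\min\{1,Eb\}.\qquad∎$$

## 5 Tight bounds at low noise

In this section we consider one pass with $a=\theta\ln n$ and $n\to\infty$. After a shift, the adversarial instance has $n-1$ responses of mean $0$ and one of mean $2\mu$ or $\mu$. Thresholding the largest response, as in [CGK+24], has advantage tending to $1$ when $\theta>1/2$. The same test succeeds on the allocation pair when $\theta>2$. The next theorem describes the range between these thresholds.

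**Theorem 5.1 (Exact exponents).** Given $\varepsilon>0$ and $\beta\in(0,1)$, the following hold.

1. For $\theta\in[1/2,2]$, the supremum of $\frac1n\sum_i\delta_i(\varepsilon)$ over instances is $n^{-r(\theta)+o(1)}$, with $r$ as in (2).
2. For $\theta\in[1/2,2]$, the privacy profile of the allocation pair at $\varepsilon$ is $n^{-(2-\theta)^2/(8\theta)+o(1)}$.
3. As $\sigma\to0$, uniformly in $n$, at most $e^{(1+o(1))/(2\sigma^2)}$ elements of any instance have $\delta_i(0)\ge\beta$. For $\theta\in(1,2]$, some instance has $n^{\theta/2-o(1)}$ such elements, matching this bound.

*Proof.* **Upper bounds.** For $\theta\in[1/2,2]$ we have $\Gamma=n^{-r(\theta)}$. The upper bound in the first claim follows from (4) and (14).

If $k$ elements have $\delta_i(0)\ge\beta$, then (4), (13) and Lemma 2.1 give

$$\beta^2/2\le C_{\lambda,\ell}(1+a)^2e^{\lambda(1+\lambda)a/2}k^{-\lambda(1-1/\ell)}.$$

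Taking $\lambda$ small and $\ell$ large yields $\ln k\le(1/2+o(1))a$.

**Random allocation.** Monotonicity of the Gaussian likelihood ratio gives

$$\overline\Phi(z)\le e^{a/2-\mu z}\,\overline\Phi(z-\mu).\tag{15}$$

Take $z=\ln(n)/\mu+\mu/2+1$ and consider the event that some response exceeds $z$. Its probability is at least $\overline\Phi(z-\mu)$ under $\bar P_n$. By (15), it is at most $e^{-\mu}\overline\Phi(z-\mu)$ under $Q^n$. Since $\overline\Phi(z-\mu)=n^{-(2-\theta)^2/(8\theta)+o(1)}$, this proves the lower bound in the second claim. Through the identical instance, it also proves the lower bound in the first claim for $\theta\ge2/3$.

For the upper bound in the second claim we may assume $\theta<2$. The likelihood ratio is $\frac1n\sum_tL_\mu(Y_t)$. For a small $\eta>0$, split each term according to whether it exceeds $n^{1-\eta}$. Under $Q^n$, the large parts have mean $\overline\Phi\big((1-\eta)\ln(n)/\mu-\mu/2\big)=o(1)$.

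By the Chernoff bound, the average of the small parts lies in $[e^{-\varepsilon},e^\varepsilon]$ except with probability $e^{-\Omega(n^\eta)}$. Both hockey-stick divergences are therefore at most the mean of the large parts plus $ne^{-\Omega(n^\eta)}$. Letting $\eta\to0$ proves the second claim.

**An instance with many victims.** In $\mathbb R^{k+1}$, let $x_i=\mu e_i$ for $1\le i\le k$, and let $x_j=-\mu e_0$ for $j>k$. Coordinate $0$ separates the victims from the crowd, and the other coordinates separate them from one another.

For $i\le k$, let $A_i$ be the event that some response has coordinate $i$ above $z$ and coordinate $0$ above $-w$. Then

$$U(A_i)\ge\overline\Phi(z-\mu)\,\Phi(w),\qquad U_{-i}(A_i)\le\big(k+n\overline\Phi(\mu-w)\big)\overline\Phi(z).\tag{16}$$

For $\theta\in[1/2,2/3]$, take $k=\lfloor e^{3a/2}\rfloor\le n$, $z=2\mu+1$ and $w=0$. Since $n\le e^{2a}$, we have $n\overline\Phi(\mu)\le e^{3a/2}$. By (15) and (16), every victim satisfies

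$$\delta_i(\varepsilon)\ge\big(\tfrac12-2e^{\varepsilon-\mu}\big)\overline\Phi(\mu+1)=e^{-a/2-o(a)}.$$

The sum over the victims is at least $e^{a-o(a)}=n^{\theta-o(1)}$. This completes the first claim.

For $\theta\in(1,2]$, take $w=\sqrt\mu$, $z=\mu-w$ and $k=\lfloor e^{z^2/2}/\mu\rfloor=n^{\theta/2-o(1)}$. Then (16) gives $U(A_i)\to1$ and $U_{-i}(A_i)\le1/\mu+ne^{-z^2}\to0$. This completes the third claim. ∎

## Appendix A: Proofs for Section 4

**Proof of Lemma 4.2.** Let $\|x\|,\|x'\|\le\mu$ and $y\sim G_{x'}$. The ratio $\Lambda=G_x(y)/G_{x'}(y)$ is lognormal with mean $1$ and log-variance $v\le4a$. Hence

$$\mathbb E\Lambda^4\le e^{24a},\quad\mathbb E\Lambda^{-2}\le e^{12a},\quad\mathbb E(\Lambda-1)^4=e^{6v}-4e^{3v}+6e^v-3\le Ca^2e^{24a}.\tag{17}$$

Set $T=ne^{-36a}$. We apply (12) with

$$f_1=\sum_{t\le T}\frac{dS_{t,i}}{dU},\qquad f_2=\mathbb E\Big[\sum_{t>T}\xi_{t,i}\,\Big|\,Y\Big],\qquad f_3=\sum_{t>T}\rho_{t,i}.$$

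*Early steps.* Let $\mathbb E^*$ denote expectation given $\pi_1=i$, and let $U^*$ be the corresponding law of $Y$. Exchanging position $1$ with a uniformly random position restores a uniform permutation. Define

$$\Lambda_t=\frac{G_{1,\pi_t}(Y_1)}{G_{1,i}(Y_1)}\cdot\frac{G_{t,i}(Y_t)}{G_{t,\pi_t}(Y_t)},\qquad\Lambda_t'=\frac{G_{1,\pi_t}(Y_1)}{G_{1,i}(Y_1)}\cdot\frac{Q(Y_t)}{G_{t,\pi_t}(Y_t)}.$$

These are the likelihood ratios of exchanging positions $1$ and $t$, with $i$ present and zeroed out, respectively. Put $D=\frac1n\sum_{t\le n}\Lambda_t$ and $N=\frac1n\sum_{t\le T}(\Lambda_t-\Lambda_t')$. Then $dU/dU^*=\mathbb E^*[D\mid Y]$ and $f_1=\mathbb E^*[N\mid Y]/\mathbb E^*[D\mid Y]$.

Two applications of Cauchy–Schwarz give

$$\mathbb Ef_1^2\le\mathbb E^*[N^2/D]\le(\mathbb E^*N^4)^{1/2}(\mathbb E^*D^{-2})^{1/2}.$$

Under $\mathbb E^*$, the $\Lambda_t-\Lambda_t'$ are martingale differences. Applying (17) conditionally to each factor, their squared $L^4$ norms are at most $Cae^{24a}$. By convexity and (17), $\mathbb E^*D^{-2}\le e^{24a}$. Thus (5) yields

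$$\mathbb Ef_1^2\le CaTe^{36a}/n^2=Ca/n.$$

*Late steps.* By Lemma 3.4 with $\lambda=1$, the average of $\mathbb Ef_2^2$ over $i$ is at most

$$\frac{2V_1}n\sum_{T<t\le n}\frac1t\le\frac{2V_1(1+36a)}n.$$

*Remainder.* Consider an instance of size $t$, with $W$ and $W_i$ as in Lemma 3.5. Condition on $\pi_t=i$. Exchanging the last position with a uniformly random one shows that $dW/dW_i$ is the conditional expectation, given $Y_{<t}$, of

$$D'=\frac1t\Big(1+\sum_{u<t}\frac{G_{u,i}(Y_u)}{G_{u,\pi_u}(Y_u)}\Big).$$

Still conditioning on $\pi_t=i$, Jensen's inequality, (5) and (17) give

$$H_2(W_i\|W)\le\mathbb E[1-2D']_+\le16\,\mathbb E(D'-1)^4\le Ca^2e^{24a}/t^2.$$

The same bound therefore holds for $\Psi_t(2)$. By Lemma 3.4, the average of $\mathbb E|f_3|$ is at most $Ca^2e^{24a}/(nT)\le Ca^2/n$, where we used $n\ge e^{60a}$. Adding the three contributions proves the lemma. ∎

**Proof of Lemma 4.3.** Write $\lambda=\lambda_*$, $p_1=\overline\Phi(\lambda\mu)$ and $p_0=\overline\Phi((1+\lambda)\mu)$. Let $F$ be the number of responses above $(1+\lambda)\mu$, minus $(n-1)p_0$. Its means under $\bar P_n$ and $Q^n$ are $p_1$ and $p_0$. Both second moments are at most $np_0+p_1$. By Cauchy–Schwarz,

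$$(p_1-p_0)^2\le2h^2(\bar P_n,Q^n)\int F^2\Big(\sqrt{\bar P_n}+\sqrt{Q^n}\Big)^2\le8h^2(\bar P_n,Q^n)(np_0+p_1).$$

Log-concavity of $\overline\Phi$ gives $p_0\le2\overline\Phi(\mu)p_1$, so $p_1-p_0\ge c\min\{1,\mu\}p_1$. For $z\ge0$ we have $ce^{-z^2/2}/(1+z)\le\overline\Phi(z)\le e^{-z^2/2}$. Hence

$$h^2(\bar P_n,Q^n)\ge\frac{c\min\{1,a\}}{1+a}\cdot\frac{e^{-\lambda^2a/2}}{1+ne^{-(\lambda+1/2)a}}.$$

If $n\le e^{3a/2}$, the last denominator is at most $2$. Otherwise $\lambda=1$ and it is at most $2ne^{-3a/2}$. In both cases the last fraction is at least $\Gamma/2$. ∎

**Proof of Lemma 4.4.** Fix $i$. Let $Z_j$ be the square root of $dU_{-i}/dU$ for the first $j$ passes. Let $\eta_{j,i}$ be the squared Hellinger distance between the two laws of pass $j$, given the earlier responses. Given those responses, $Z_j$ has mean $Z_{j-1}(1-\eta_{j,i})$. Put $s_i=\mathbb E\sum_j\eta_{j,i}$.

Let $\tau$ be the first $j$ with $Z_j\ge2$, or $E$ if there is none. Then

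$$1-\mathbb EZ_\tau=\mathbb E\sum_{j\le\tau}Z_{j-1}\eta_{j,i}\le2s_i.$$

Since $\mathbb EZ_\tau^2=1$, we get $\mathbb E(1-Z_\tau)^2\le4s_i$. Using $z\le2(z-1)^2$ for $z\ge2$,

$$h_i^2=1-\mathbb EZ_E\le1-\mathbb EZ_\tau+\mathbb E\big[Z_\tau\mathbf 1\{Z_\tau\ge2\}\big]\le10s_i.$$

For every history, the next pass is a pass of some instance, so $\frac1n\sum_i\eta_{j,i}\le\eta$. All the $s_i$ are expectations under the same law $U$. Therefore $\frac1n\sum_is_i\le E\eta$. ∎
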